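\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\x{{\bf x}}
\def\z{{\bf z}}
\def\KK{{\mathcal K}}
\def\DD{{\mathcal D}}
\def\UU{{\mathcal U}}
\def\RR{{\mathcal R}}
\def\ZZ{{\mathbb Z}}
\def\eps{\varepsilon}
\newcommand{\core}{\operatorname{core}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand\de[1]{\underline{#1}}

\title{On the Cost of Determinism in Compiling Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard methods for compiling a graphical model into an arithmetic circuit enforce determinism, although this property is not needed for computing marginals. We show that enforcing it can have an exponential cost. There are Bayesian networks, with binary variables and at most seven parents per variable, whose distributions have decomposable and smooth circuits of polynomial size, but only exponentially large ones that are also deterministic. We also show that the choice of circuit parameters can have an exponential effect. There are $6$-CNFs whose marginals are computed by circuits of linear size when the parameter $1/2$ is available, but which need exponential size when the circuit is limited to the model's own parameters, $0$ and $1$. The proofs rest on a lifting theorem for deterministic circuits and on a combinatorial obstruction that comes from the curvature of a projective plane.
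\end{abstract}

\section{Introduction}

A well-established approach to exact inference compiles a Bayesian network into an arithmetic circuit (AC) that is decomposable, smooth and deterministic \citep{Darwiche03,ChaviraD08}. \citet{PoonD11} observed that marginals can be computed without the third property, which led to sum-product networks (SPNs). \citet{ChoiD17} then examined what is gained and lost by this relaxation. They proved that circuits can become exponentially smaller. They also identified an obstacle to compiling such circuits, called \emph{parametric incompleteness}: a circuit that computes a Boolean factor using only the parameters $0$ and $1$ is forced to be essentially deterministic. A compiler that relaxes determinism may therefore have to search for parameters that do not appear in the model.

These results leave open whether such a compiler would have anything to gain. In the separation of \citet{ChoiD17}, one starts with a small Boolean circuit \citep{Sauerhoff03,BovaCMS16}, reads it as an AC, and lets the factor be whatever this AC computes. The same route from Boolean to arithmetic separations is developed by \citet{deColnetM21}, and it applies to the recent lower bounds for DNFs \citep{MengelV26,vanBremenP26}. A compiler has no such freedom. It is given a product of small factors and must reproduce the value of every instantiation. \citet{OztokD17} showed how to compile without determinism while preserving logical equivalence, but equivalence alone does not preserve marginals. As far as we know, no superpolynomial benefit of relaxing determinism has been shown for a product of bounded-size factors, or for any factor with values in $\{0,1\}$.

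We show that the benefit can be exponential in both cases. Our first result is a family of $6$-CNFs over $n$ variables whose marginals are computed by decomposable and smooth circuits of size $O(n)$, while deterministic circuits need size $2^{\Omega(n^{1/4})}$. Our second result transfers this separation to Bayesian networks, with no evidence asserted and no variable summed out. Our third result attaches a cost to parametric incompleteness. If $F$ is one of our CNFs, then $4F$ has a circuit of linear size with parameters $0$ and $1$, yet every decomposable and smooth circuit for $F$ with these parameters is exponentially large.

The closest earlier construction is that of \citet{ArenasBLV26}, who showed that d-DNNF is not polynomially closed under negation. Their function, like ours, depends only on which of a few classes of local conditions are triggered, and an expander prevents a circuit from tracking all classes at once. Their lower bound also holds for circuits without determinism. We need an argument that rules out a partition of the models into few product sets, even though few product sets cover every model exactly four times. This is a multi-partition version of separating binary rank from non-negative rank \citep{Watson16}. For one fixed partition of the variables in two, such a gap is at most quasi-polynomial \citep{Yannakakis91}.

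We review arithmetic circuits in Section~\ref{sec:ac}. In Section~\ref{sec:templates}, we construct a finite object, called a template, in which the separation is already visible. We turn templates into CNFs with small circuits in Section~\ref{sec:factors}, and prove the lower bound for deterministic circuits in Section~\ref{sec:det}. The consequences for graphical models are derived in Section~\ref{sec:impact}. Two supporting lemmas are proved in the appendix.

\section{Arithmetic Circuits}\label{sec:ac}

We use the terminology of \citet{ChoiD17}, with all variables binary. A \emph{factor} $f$ assigns a non-negative number $f(\x)$ to each instantiation $\x$ of its variables. Its \emph{support} is the set of $\x$ with $f(\x)>0$. We identify a CNF with the factor that is $1$ on its models and $0$ elsewhere. A $6$-CNF is then a Markov network whose factors have at most six variables and take values in $\{0,1\}$. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise. Logarithms are to base $2$.

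An \emph{arithmetic circuit} is a rooted DAG of $+$-nodes and $*$-nodes whose leaves are indicators $\lambda_x$ or non-negative parameters. Its \emph{size} is its number of edges. It \emph{computes} $f$ if it evaluates to $f(\x)$ when the indicators compatible with $\x$ are set to $1$ and the others to $0$. It is \emph{decomposable} if the children of each $*$-node mention disjoint sets of variables. It is \emph{smooth} if the root mentions all variables and the children of each $+$-node mention the same variables. It is \emph{deterministic} if no $+$-node has two non-zero children under any instantiation. A decomposable and smooth circuit that computes $f$ also computes all marginals of $f$ \citep[Theorem~1]{ChoiD17}.

A \emph{complete subcircuit} is obtained by descending from the root, keeping one child of each $+$-node and all children of each $*$-node. For this purpose, we treat a node that mentions no variable as a single parameter. In a decomposable and smooth circuit, the indicators of a complete subcircuit spell out an instantiation $\x$, and we call it an \emph{$\x$-subcircuit}. Its \emph{coefficient} is the product of its parameters. The value of the circuit at $\x$ is the sum of the coefficients of its $\x$-subcircuits \citep[Lemma~2 and Corollary~2]{ChoiD17}.

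\begin{definition}
A circuit is \de{unambiguous} iff it is decomposable and smooth and, for each $\x$, has at most one $\x$-subcircuit with a non-zero coefficient.
\end{definition}

Every deterministic, decomposable and smooth circuit is unambiguous \citep[Lemma~5]{ChoiD17}. Our lower bounds hold for unambiguous circuits and depend only on the support of the computed factor.

\section{Templates}\label{sec:templates}

Our CNFs will have a constant number of \emph{features}, each of which may or may not be triggered by an instantiation. Whether the instantiation is a model depends on the set $\sigma$ of triggered features. A small circuit will be unable to track all features at once, so each part of it must ignore some of them. A template records which sets $\sigma$ are allowed and which sets of features it suffices to ignore.

\begin{definition}[Templates]
A \de{template} $(\KK,\Delta,\DD)$ consists of a finite set $\KK$ of \de{features} and two families of subsets of $\KK$: the \de{faces} $\Delta$ and the \de{blind sets} $\DD$. We require that $\emptyset\in\Delta$, that $\KK\notin\Delta$, and that subsets of faces are faces. We write $\phi(\sigma)=[\sigma\in\Delta]$. The \de{core} of a face $T$ is
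\[
\core(T)=\{i\in\KK : i\in D \text{ for every } D\in\DD \text{ with } D\subseteq T\}.
\]
\end{definition}

A function $h$ on subsets of $\KK$ \emph{ignores} feature $i$ if $h(\sigma\cup\{i\})=h(\sigma)$ for all $\sigma$. It ignores a set of features if it ignores each of them.

\begin{definition}
A \de{mixture} for a template is an identity $\phi=\sum_{D\in\DD}\psi_D$, where each $\psi_D$ is non-negative and ignores $D$. A \de{rooted splitting} is an identity $\phi=\sum_{T\in\Delta}h_T$, where each $h_T$ is non-negative and ignores $\core(T)$, and $h_T(\emptyset)=1$ for some $T$.
\end{definition}

We will see that a mixture yields small circuits, while small deterministic circuits yield a rooted splitting. The goal of this section is a template that has the former but not the latter.

Our features will be regions in the plane, and our faces will be the sets of regions with a common point. To see why this is natural, consider compact convex regions inside a square. A non-empty intersection of such regions has exactly one lexicographically largest point. To recognize this point, one can ignore all regions that contain it in their interior. We will replace the square by a flat projective plane with two cone points. This surface has no consistent choice of direction, but one can average over four directions. Averaging extreme points over directions is the classical approach to curvature of \citet{Banchoff67}.

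We work in the plane, with the following group $G$ of isometries:
\[
(x,y)\mapsto \pm(x,y)+(a,b)\quad (a,b \text{ even}),\qquad
(x,y)\mapsto \pm(x,-y)+(a,b)\quad (a,b \text{ odd}).
\]
The translations $\Lambda=(2\ZZ)^2$ form a subgroup of index four. The other elements are half-turns about integer points and glide reflections that move every point by at least $1$. Let $\delta(p)<1$ be the distance from point $p$ to $\ZZ^2$. Then $\delta$ is $G$-invariant, and each element of $G$ other than the identity moves $p$ by at least $\delta(p)$.

\begin{definition}[Tiles]
A \de{tile} is a non-empty, compact and convex set $C$ of one of two kinds. A \de{hub} is a disc of radius in $(0,1/10]$ centered at an integer point. A \de{small} tile contains no integer point and satisfies $\diam C\le\delta(p)/10$ for all $p\in C$. The \de{copies} of $C$ are the tiles $gC$ for $g\in G$. Their union $GC$ is called a \de{region}.
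\end{definition}

Regions are closed and $G$-invariant, and every point is interior to tiles of arbitrarily small diameter.

\begin{lemma}\label{lem:tiles}
Tiles and regions have the following properties.
\begin{itemize}
\item[(a)] Distinct copies of a tile $C$ are disjoint. For $p\in GC$, the number of $g\in G$ with $gp\in C$ is one if $C$ is small, and two if $C$ is a hub.
\item[(b)] If tiles $C_1,\ldots,C_m$ have a common point, then $\bigcap_a C_a$ is a tile and $\bigcap_a GC_a=G\bigl(\bigcap_a C_a\bigr)$.
\item[(c)] Consider finitely many regions, any three or fewer of which have a common point. These regions can be written as $GC_1,\ldots,GC_m$ for tiles $C_a$ with a common point.
\end{itemize}
\end{lemma}

\begin{proof}
We first show the following claim:
\begin{equation}\label{eq:unique}
\text{if $C$ is small or $C'$ is a hub, then $C$ meets at most one copy of $C'$.}
\end{equation}
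Distinct copies of a hub are at distance at least $4/5$, which exceeds the diameter of any tile. So suppose both tiles are small, with $p\in C\cap gC'$ and $q\in C\cap g'C'$. The element $g'g^{-1}$ maps $p$ into $g'C'$, which contains $q$. It therefore moves $p$ by at most $\diam C+\diam C'\le\delta(p)/5$, so $g=g'$. This proves~\eqref{eq:unique}. Taking $C'=C$ gives (a), since a hub is preserved by exactly two elements of $G$.

For (b), it suffices by induction to consider two tiles, ordered so that $C_1$ is small or both are hubs. Their intersection is a tile, since it lies in a small tile or is an intersection of concentric hubs. Any point of $GC_1\cap GC_2$ can be moved into $C_1$ by an element of $G$. It then lies in a copy of $C_2$ that meets $C_1$, which must be $C_2$ by~\eqref{eq:unique}.

For (c), let $C_1$ be a tile of one of the regions, chosen small if possible. For each other region, let $C_a$ be its unique tile that meets $C_1$. A common point of $GC_1$, $GC_a$ and $GC_b$ can be moved into $C_1$, and then lies in $C_a\cap C_b$ by~\eqref{eq:unique}. Hence, the chosen tiles meet pairwise. Repeating this argument for any three chosen tiles, with a small one in the role of $C_1$ if there is one, shows that they have a common point. Helly's theorem gives a point common to all.
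\end{proof}

Let $\KK$ be a finite set of regions. For $\sigma\subseteq\KK$, let $K_\sigma$ be the intersection of the regions in $\sigma$, where $K_\emptyset$ is the whole plane. For a point $p$, let $D_p=\{K\in\KK: p\in\inter K\}$. We define faces and blind sets by
\[
\Delta=\{\sigma\subseteq\KK : K_\sigma\neq\emptyset\},\qquad \DD=\{D_p : p\in\mathbb{R}^2\}.
\]
This is a template when $\KK$ contains two disjoint regions. By Lemma~\ref{lem:tiles}, every minimal non-face has at most three elements, and $K_\sigma$ is a region for every non-empty face $\sigma$.

\begin{lemma}\label{lem:mixture}
Every finite set of regions has a mixture in which each $4\psi_D$ is integer-valued.
\end{lemma}

\begin{proof}
Call $p$ a \emph{peak} of a set if it is the lexicographically largest point of that set within some neighborhood of $p$. We claim that
\begin{equation}\label{eq:four}
4\phi(\sigma)=\sum_{p\in[0,2)^2}\Bigl([p\text{ is a peak of }K_\sigma]+[p\in\ZZ^2\cap K_\sigma]\Bigr).
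\end{equation}
Both sides vanish if $K_\sigma$ is empty. If $\sigma=\emptyset$, we count no peaks and four integer points. Otherwise, $K_\sigma=GC$ is a locally finite union of disjoint, compact and convex copies of a tile $C$, each of which has exactly one peak. If $C$ is small, there are four copies up to translation by $\Lambda$, so we count four peaks and no integer points. If $C$ is a hub, there are two copies up to translation, so we count two peaks and two integer points.

Only finitely many $p$ contribute to~\eqref{eq:four}, as there are finitely many $\sigma$. The term for $p$ depends only on $K_\sigma$ near $p$, so it ignores $D_p$. Grouping the terms by $D_p$ gives the mixture.
\end{proof}

At $\sigma=\emptyset$, this mixture puts weight $1/2$ on each of the two $G$-orbits of integer points. We next show that this weight cannot be gathered in one place.

\begin{definition}
A \de{local splitting} for a finite set of regions is a finite list of points $p_r$ and non-negative functions $h_r$ such that $\phi=\sum_r h_r$, each $h_r$ ignores $D_{p_r}$, and $h_r(\sigma)=0$ whenever $p_r\notin K_\sigma$.
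\end{definition}

\begin{lemma}\label{lem:local}
There is a finite set of regions $\KK_0$ for which every local splitting has $h_r(\emptyset)\le 3/4$ for all $r$.
\end{lemma}

\begin{proof}
Fix a point $p$. We will find finitely many regions whose presence forces $h_r(\emptyset)\le3/4$ whenever $p_r$ lies in a certain neighborhood of $p$. This suffices, since finitely many of these neighborhoods cover $[0,2]^2$, and each $p_r$ can be translated into this square by $\Lambda$.

We first join $p$ to another point $p'$ of its orbit. If $p\in\ZZ^2$, let $p'=p+(1,1)$. Otherwise, one coordinate of $p$ is not an integer, and we obtain $p'$ by adding $2$ to the other coordinate. The segment $pp'$ contains $c$ integer points, where $c=2$ in the first case and $c=0$ in the second. Enclose the segment in the interior of an ellipse that has no further integer points on or inside it. Let $\Omega$ be a convex polygon inscribed in this ellipse, with vertices all around it and sides of length at most $\rho$. For each side $a$, let $B_a$ be the intersection of the closed half-plane of $a$ containing $\Omega$ with the closed disc of radius $2\rho$ about the midpoint of $a$. When $\rho$ is small enough, $p$ and $p'$ are interior to $\Omega$, each $B_a$ is a small tile, and no hub of diameter at most $\rho$ meets a side.

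Choose a finite set $\UU$ of tiles, of diameter at most $\rho$, whose interiors cover $\Omega$. We use one hub for each of the $c$ integer points in $\Omega$ and otherwise only small tiles. Our regions are the $GU$ for $U\in\UU$ and the $GB_a$.

Consider a non-empty $A\subseteq\UU$ for which $C_A=\Omega\cap\bigcap A$ is non-empty, and let
\[
\sigma_A=\{GU: U\in A\}\cup\{GB_a:\text{side $a$ meets }\textstyle\bigcap A\}.
\]
The tiles named in $\sigma_A$ intersect exactly in $C_A$. Indeed, if side $a$ meets $\bigcap A$, then $\bigcap A$ is interior to the disc defining $B_a$, so $C_A\subseteq B_a$. Conversely, let $q\in\bigcap A\setminus\Omega$. A segment from $C_A$ to $q$ stays in $\bigcap A$ and leaves $\Omega$ through a side whose half-plane excludes $q$. By Lemma~\ref{lem:tiles}(b), $C_A$ is a tile and $K_{\sigma_A}=GC_A$. This tile is small unless $A$ consists of a single hub. In a local splitting, the numbers $h_r(\sigma_A)$ with $p_r\in GC_A$ add up to $1$. Lemma~\ref{lem:tiles}(a) therefore gives
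\begin{equation}\label{eq:cell}
\sum_{(r,g):\; gp_r\in C_A} h_r(\sigma_A)=1+[A\text{ consists of a single hub}].
\end{equation}

Multiply~\eqref{eq:cell} by $(-1)^{|A|-1}$ and sum over all such $A$. The Euler characteristic satisfies inclusion-exclusion on finite unions of compact convex sets, and equals $1$ on each non-empty compact convex set \citep{KlainR97}. Since the sets $U\cap\Omega$ have union $\Omega$, the right-hand sides add up to $1+c$.

On the left, consider a pair $(r,g)$ with $q=gp_r\in\Omega$. It appears for every non-empty $A\subseteq\UU_q$, where $\UU_q$ is the set of tiles in $\UU$ containing $q$. Let $\tau_q=\{GB_a : q\text{ lies on side }a\}$, so that $\tau_q\subseteq\sigma_A$. If a side $a$ meets $\bigcap A$ but does not contain $q$, then $q$ is interior to $B_a$. Since $h_r$ ignores $D_{p_r}=D_q$, the pair contributes
\[
\sum_{\emptyset\ne A\subseteq\UU_q}(-1)^{|A|-1}\,h_r\bigl(\tau_q\cup\{GU:U\in A\}\bigr).
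\]
Some $U_0\in\UU_q$ contains $q$ in its interior, so $h_r$ ignores $GU_0$. For each non-empty $A$ without $U_0$, the terms for $A$ and $A\cup\{U_0\}$ cancel. Only the term for $\{U_0\}$ remains, and it equals $h_r(\tau_q)$. This is non-negative, and equals $h_r(\emptyset)$ when $q$ is interior to $\Omega$. Hence, for every $r$,
\[
h_r(\emptyset)\cdot\bigl|\{g\in G: gp_r\in\inter\Omega\}\bigr|\le 1+c.
\]
There are two elements of $G$ that map $p$ into $\{p,p'\}$ when $c=0$, and four when $c=2$. They all map a neighborhood of $p$ into $\inter\Omega$. For $p_r$ in this neighborhood, we get $h_r(\emptyset)\le1/2$ or $h_r(\emptyset)\le3/4$, respectively.
\end{proof}

To pass from local splittings to rooted splittings, we add regions that are fine enough to tie each face to a location.

\begin{theorem}\label{theo:template}
There is a template whose minimal non-faces have at most three elements, which has a mixture with each $4\psi_D$ integer-valued, and which has no rooted splitting.
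\end{theorem}

\begin{proof}
Take $\KK_0$ from Lemma~\ref{lem:local}. For each point $p$, define
\[
O_p=\bigcap\{\inter K: K\in\KK_0,\ p\in\inter K\}\ \setminus\ \bigcup\{K\in\KK_0: p\notin K\}.
\]
This is an open, $G$-invariant neighborhood of $p$, so it contains a region $W_p$ that has $p$ in its interior. By periodicity and compactness, there is a finite set $\KK_1$ of regions $W_p$ whose interiors cover the plane. Moreover, for some $\eta>0$, every closed disc of radius $\eta$ lies in one of these interiors. Let $\KK_2$ be a finite set of regions whose interiors cover the plane and whose tiles have diameter at most $\eta$. We use $\KK=\KK_0\cup\KK_1\cup\KK_2$. Any two regions that contain $(0,0)$ and $(0,1)$, respectively, are disjoint, so we have a template. Given Lemmas~\ref{lem:tiles} and~\ref{lem:mixture}, it remains to rule out a rooted splitting $\phi=\sum_T h_T$.

For a face $T$, pick a point $u\in K_T$ and a region $W_p\in\KK_1$ whose interior contains the disc of radius $\eta$ about $u$. Suppose $D_q\subseteq T$. Then $D_q$ contains a region of $\KK_2$, and this region contains both $q$ and $u$. Some point in the orbit of $q$ is therefore within distance $\eta$ of $u$, so $q\in\inter W_p\subseteq O_p$. It follows that $D_q$ contains $W_p$ and every region in $D_p\cap\KK_0$. As this holds for each such $q$, the same is true of $\core(T)$.

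Hence, $h_T$ ignores $D_p\cap\KK_0$. Moreover, if $\sigma\subseteq\KK_0$ has a region that misses $p$, then this region is disjoint from $W_p$, and
\[
h_T(\sigma)=h_T(\sigma\cup\{W_p\})\le\phi(\sigma\cup\{W_p\})=0.
\]
The functions $h_T$, restricted to subsets of $\KK_0$ and paired with their points $p$, thus form a local splitting for $\KK_0$. One of them has $h_T(\emptyset)=1$, which contradicts Lemma~\ref{lem:local}.
\end{proof}

\section{From Templates to Factors}\label{sec:factors}

Fix a template with $k$ features and a constant $d\ge3$. For infinitely many $N$, there is a $d$-regular bipartite graph with $N$ vertices on each side and second singular value at most $2\sqrt d$ \citep{MarcusSS15}. By the expander mixing lemma, the number $e(A,B)$ of edges between sets $A$ and $B$ on opposite sides satisfies
\begin{equation}\label{eq:mixing}
\bigl|\,e(A,B)-d|A||B|/N\,\bigr|\le 2\sqrt{d|A||B|}.
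\end{equation}
Take a separate copy $H_i$ of this graph for each feature $i$, and let $V$ be the set of all $2kN$ vertices. Let $\ell$ be the least integer with $\ell\ge N^3$ and $\ell\equiv3\pmod 4$.

Each vertex $w$ of $H_i$ has a \emph{center} variable $Y_w$. For each edge $e$ at $w$, we further introduce:
\begin{itemize}
\item a \emph{switch} variable $Y_{e,w}$, and \emph{data} variables $X_{e,w,1},\ldots,X_{e,w,\ell}$;
\item for each face $T$ with $i\in\core(T)$, a \emph{$T$-path} from $Y_w$ to $Y_{e,w}$ through new variables. This path has one \emph{link} labeled $j$ for each feature $j\notin T$, and no other links.
\end{itemize}
The variables that are not data are called \emph{control} variables. Those introduced for vertex $w$ form its \emph{cluster}, which has constant size. The total number of variables is $n=\Theta(N^4)$.

The \emph{guards} are the clauses $X_{e,w,a}\Rightarrow Y_{e,w}$. The \emph{triggers} of feature $j$ are the following conjunctions:
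\begin{itemize}
\item $Y\wedge\neg Y'$ and $\neg Y\wedge Y'$, for each link labeled $j$ with ends $Y$ and $Y'$;
\item $X_{e,w,a}\wedge X_{e,w',a}$, for each edge $e=ww'$ of $H_j$ and each $a\le\ell$.
\end{itemize}

\begin{definition}[Lifted Factor]
Let $\sigma(\x)$ be the set of features that have a true trigger under instantiation $\x$. The \de{lifted factor} of the template is
\[
F(\x)=[\x\text{ satisfies all guards}]\cdot\phi(\sigma(\x)).
\]
\end{definition}

The lifted factor is a CNF. Besides the guards, it has one clause for each minimal non-face and each choice of one trigger per feature of that non-face. The clause says that the chosen triggers are not all true. For the template of Theorem~\ref{theo:template}, this gives $O(n^3)$ clauses, each with at most six literals.

Each guard or trigger mentions two variables, so a set of guards and triggers defines a graph on the variables. We call the set \emph{thin} if each connected component of this graph has $O(1)$ control variables.

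\begin{lemma}\label{lem:thin}
The set of all triggers is thin. For each blind set $D$, the set consisting of all guards and the triggers of features outside $D$ is thin.
\end{lemma}

\begin{proof}
Without guards, no control variable is connected to a variable outside its cluster. For the second claim, different clusters can be connected only through the data of an edge $e$ of $H_i$ with $i\notin D$. Consider any $T$-path in $H_i$. Since $i\in\core(T)$ and $i\notin D$, we have $D\not\subseteq T$. The path then has a link labeled by a feature in $D$, and this link is absent from the graph. Hence, the component containing the data of $e$ contains no center. Its control variables are the two switches of $e$ and parts of their paths.
\end{proof}

\begin{lemma}\label{lem:scan}
Divide a thin set into $O(1)$ classes. Consider a factor that depends only on which classes have a true member and which have a false member. This factor is computed by a deterministic, decomposable and smooth circuit of size $O(n)$ whose parameters are values of the factor.
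\end{lemma}

\begin{proof}
Read the variables one component at a time, starting each component with its control variables. A data variable is adjacent to at most one other data variable, and we read such a pair consecutively. We can evaluate every member of the set while remembering only the control variables of the current component, one data variable, and two bits per class. This gives an ordered decision diagram of constant width that reads every variable on every path. Replace each of its decision nodes, with variable $X$ and children $\alpha$ and $\beta$, by $\lambda_x*\alpha+\lambda_{\bar x}*\beta$.
\end{proof}

If the template has a mixture, then
\begin{equation}\label{eq:upper}
F(\x)=\sum_{D\in\DD}[\x\text{ satisfies all guards}]\cdot\psi_D\bigl(\sigma(\x)\setminus D\bigr).
\end{equation}
Lemmas~\ref{lem:thin} and~\ref{lem:scan} apply to each of the $O(1)$ terms. Hence, $F$ is computed by a decomposable and smooth circuit of size $O(n)$, in which only the root may violate determinism.

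\section{Determinism}\label{sec:det}

We now show that small unambiguous circuits for the lifted factor yield a rooted splitting. We need two tools, both proved in the appendix. The first extends the rectangle covers of \citet{BovaCMS16} to more than two pieces, by a standard tree-cutting argument.

\begin{definition}
A \de{box} is a set of instantiations, together with a partition of the variables into \de{pieces}, such that the set is the Cartesian product of its projections on the pieces.
\end{definition}

\begin{lemma}\label{lem:boxes}
Consider an unambiguous circuit of size $s$ with $m$ designated control variables. Let $b\ge2$ and $t=2m/b+1$. The support of the circuit is a disjoint union of at most $(2s+2)^t$ boxes. Each box has at most $t$ pieces, and each piece has at most $b$ control variables.
\end{lemma}

The second tool concerns a single edge $e$. We view its data as a pair $\x_e$ of subsets of $\{1,\ldots,\ell\}$, one for each end. The edge triggers its feature exactly when the two subsets intersect. Let $\mu_0$ be the uniform distribution on disjoint pairs of sets of size $(\ell+1)/4$. A \emph{rectangle} is a Cartesian product of two families of sets. The next lemma says that any dense set of disjoint pairs can be imitated by intersecting pairs.

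\begin{lemma}[Imitation]\label{lem:imitate}
For each $\eps\in(0,1)$, there is a constant $c$ with the following property. Suppose that $S\ge2$, $\ell\ge c\log^3S$ and $\mu_0(U)\ge\eps/S$. There is a distribution $\nu_U$ on intersecting pairs such that
\[
|\nu_U(W)-\mu_0(W\mid U)|\le\eps
\]
for every set $W$ that is a disjoint union of at most $S$ rectangles.
\end{lemma}

The plan is to sample a model with no triggered features from a single box. By disjointness, this model belongs to no other box, which will make the splitting rooted. We then trigger features using imitations, so that the boxes which cannot track these features do not notice the change.

\begin{theorem}[Lifting]\label{theo:lifting}
Suppose a template has no rooted splitting, and let $d$ be a sufficiently large constant. Every unambiguous circuit with the same support as the lifted factor $F$ has size $2^{\Omega(n^{1/4})}$.
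\end{theorem}

\begin{proof}
Consider all families of non-negative functions $h_T$ with $\sum_{T\in\Delta}h_T=\phi$ and with $h_T(\emptyset)=1$ for some $T$. The \emph{defect} of such a family is the maximum of $|h_T(\sigma\cup\{i\})-h_T(\sigma)|$ over all $T$, all $\sigma$, and all $i\in\core(T)$. These families form a compact set, on which the defect is continuous and never zero. The defect is therefore at least some $\delta_0>0$.

In this proof, constants hidden by $O(\cdot)$ depend only on the template. Let $\eps\le1/100$ be a positive constant that is sufficiently small in terms of the template, and let $d\ge4/\eps^2$. If the theorem fails, there are circuits of size $2^{o(N)}$ along an infinite sequence of values of $N$. For large $N$ in this sequence, we will construct a family with defect $O(\eps^{1/3})<\delta_0$, which is a contradiction.

Apply Lemma~\ref{lem:boxes} with $b=\eps N$. The models of $F$ are partitioned into at most $S=2^{o(N)}$ boxes, where $S\ge2$. Each box has at most $t$ pieces, for a constant $t$, and each piece has at most $\eps N$ control variables.

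\medskip\noindent\emph{Step 1: Fixing the control variables.}
An instantiation \emph{follows} $\gamma\in\{0,1\}^V$ if, for each vertex $w$, all variables in the cluster of $w$ have value $\gamma_w$. For a box $R$, let $\Gamma(R)$ be the set of $\gamma$ followed by some member of $R$. With probability at least $1/2$, a uniformly random $\gamma$ lies in no set $\Gamma(R)$ of size less than $2^{|V|}/(2S)$. With probability $1-o(1)$, it assigns $1$ to at least $0.4N$ vertices on each side of each $H_i$. Fix a $\gamma$ with both properties.

Call an edge \emph{live} if $\gamma$ assigns $1$ to both its ends. By~\eqref{eq:mixing}, each $H_i$ has at least $(0.16-\eps)dN\ge dN/8$ live edges. From now on, we consider only boxes $R$ with $\gamma\in\Gamma(R)$. They contain all models that follow $\gamma$, and they satisfy
\begin{equation}\label{eq:dense}
|\Gamma(R)|\ge 2^{|V|}/(2S).
\end{equation}

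Call a vertex $w$ \emph{intact} in $R$ if coordinate $w$ is not constant on $\Gamma(R)$. By~\eqref{eq:dense}, all but $\log(2S)=o(N)$ vertices are intact. Each switch of an intact vertex takes the value $0$ somewhere in $R$. If one of its data variables lies in a different piece, then this data variable is $0$ throughout $R$, as otherwise the product structure would produce a member that violates a guard. A constant variable can be moved to any piece. We may therefore assume that, at intact vertices, each switch shares a piece with all its data variables.

\medskip\noindent\emph{Step 2: The type of a box.}
A link is \emph{cut} in $R$ if its ends lie in different pieces. The \emph{type} of $R$ is the set $T$ of features $j$ such that more than $\eps N$ clusters have a cut link labeled $j$.

We claim that $T$ is a face. Independently for each piece $P$, draw $\gamma^P$ uniformly from $\Gamma(R)$ and take a member of $R$ that follows $\gamma^P$. Combine these members into an instantiation $\x\in R$, using each on its own piece. For $j\in T$, some two pieces $P$ and $P'$ are joined by links labeled $j$ in at least $\eps N/t^2$ clusters. Feature $j$ is triggered unless $\gamma^P$ and $\gamma^{P'}$ agree on all these clusters. By~\eqref{eq:dense}, they agree with probability at most $2S\cdot2^{-\eps N/t^2}<1/k$. Hence, some $\x\in R$ has $\sigma(\x)\supseteq T$. Since $\x$ is a model, $T$ is a face.

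Say that $R$ \emph{separates} an edge if the data at one end lie in one piece, and the data at the other end lie in another piece. We next claim:
\begin{equation}\label{eq:separate}
\text{for $i\in\core(T)$, a box of type $T$ separates all but an $O(\eps)$ fraction of the live edges of $H_i$.}
\end{equation}
All but $k\eps N+o(N)$ vertices of $H_i$ are intact and have no cut link with a label outside $T$. At such a vertex, the $T$-paths keep the center, the switches and the data in one piece. An edge between two such vertices is separated unless their centers share a piece. Let $a_P$ and $b_P$ be the numbers of centers in piece $P$ from the two sides of $H_i$. We have $a_P\le\eps N$ and $\sum_Pa_P=\sum_Pb_P=N$. By~\eqref{eq:mixing}, the number of edges whose centers share a piece is at most
\[
\sum_P\bigl(d\,a_Pb_P/N+\eps d\sqrt{a_Pb_P}\bigr)\le2\eps dN.
\]
Thus, at most $(k+3)\eps dN$ edges are not separated, which proves~\eqref{eq:separate}.

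\medskip\noindent\emph{Step 3: Triggering features.}
Let $\pi$ be the following distribution. The control variables follow $\gamma$, the data of live edges are drawn independently from $\mu_0$, and all other data are $0$. Every outcome is a model, so some box $R_0$ has $\pi(R_0)\ge1/S$. Draw $\x$ from $\pi$ conditioned on $R_0$.

For a live edge $e$, let $\x_{-e}$ be $\x$ without the data of $e$, and let $U_e$ be the set of pairs that extend $\x_{-e}$ to a member of $R_0$. Given $\x_{-e}$, the pair $\x_e$ has distribution $\mu_0(\cdot\mid U_e)$. The probability of any value of $\x_{-e}$ is its probability under $\pi$ times $\mu_0(U_e)/\pi(R_0)$. Hence,
\begin{equation}\label{eq:fiber}
\Pr[\mu_0(U_e)<\eps/S]\le\eps.
\end{equation}
Given $\x$, draw an intersecting pair $y_e$ from $\nu_{U_e}$, independently for each live edge $e$. Lemma~\ref{lem:imitate} applies since $\ell\ge N^3$ and $\log S=o(N)$. When $\mu_0(U_e)<\eps/S$, we use a fixed intersecting pair instead.

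For a set $E$ of live edges, let $\x^E$ be obtained from $\x$ by replacing $\x_e$ with $y_e$ for each $e\in E$. This instantiation follows $\gamma$ and satisfies the guards. It triggers exactly those features $i$ for which $E$ contains an edge of $H_i$.

Two edges \emph{interfere} if some piece of $R_0$ contains data of both. In particular, each edge interferes with itself. For a set $\RR$ of boxes, we write $\x^E\in\RR$ when $\x^E$ belongs to one of them. Suppose that a live edge $e$ interferes with no edge of $E$, and that every box in $\RR$ separates $e$. We claim that
\begin{equation}\label{eq:blind}
\bigl|\Pr[\x^{E\cup\{e\}}\in\RR]-\Pr[\x^E\in\RR]\bigr|\le2\eps.
\end{equation}
Since $R_0$ is a box containing $\x$, the set $U_f$ depends only on the values of $\x$ in pieces that contain data of $f$. For $f\in E$, it therefore does not depend on $\x_e$. If we condition on $\x_{-e}$ and on $y_f$ for $f\in E$, then $\x_e$ still has distribution $\mu_0(\cdot\mid U_e)$, and $y_e$ has distribution $\nu_{U_e}$. All variables other than the data of $e$ are now fixed, and the boxes of $\RR$ restrict to at most $S$ disjoint rectangles. Lemma~\ref{lem:imitate} and~\eqref{eq:fiber} give~\eqref{eq:blind}.

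Interference is rare. Draw live edges of $H_i$ and $H_j$ uniformly and independently, where $i=j$ is allowed. With probability $1-o(1)$, all their ends are intact in $R_0$. In that case, they interfere only if a switch of the second edge lies in one of the at most two pieces holding the switches of the first. These pieces contain at most $2\eps N$ switches, so the edges interfere with probability $O(\eps)$.

\medskip\noindent\emph{Step 4: The splitting.}
For $\sigma\subseteq\KK$, let $E$ consist of one uniformly random live edge of $H_j$ for each $j\in\sigma$. All random edges are drawn independently of each other and of Step~3. Define
\[
h_T(\sigma)=\Pr[\x^E\text{ belongs to a box of type }T].
\]
If $\sigma$ is a face, then $\x^E$ is a model and belongs to exactly one box. Otherwise, it belongs to none. Hence, $\sum_Th_T=\phi$. Since $\x^\emptyset\in R_0$, we also have $h_T(\emptyset)=1$ for the type $T$ of $R_0$.

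It remains to bound the defect. Fix $T$, $\sigma$ and $i\in\core(T)\setminus\sigma$. Draw $E$ for $\sigma$ as above, and draw uniformly random live edges $e_1,\ldots,e_M$ of $H_i$, where $M=\lceil\eps^{-1/3}\rceil$. By conditioning on these edges, we may apply~\eqref{eq:blind} to sets $\RR$ that depend on them, adding the probability of interference to the error. Let
\[
\xi=\Pr[\x^{E\cup\{e_1\}}\text{ belongs to a box of type $T$ that does not separate }e_1].
\]
Let $\RR$ be the set of boxes of type $T$ that do separate $e_1$. Then
\[
h_T(\sigma\cup\{i\})-\xi=\Pr[\x^{E\cup\{e_1\}}\in\RR]=\Pr[\x^E\in\RR]\pm O(\eps)=h_T(\sigma)\pm O(\eps).
\]
The second equality uses~\eqref{eq:blind}. The third uses~\eqref{eq:separate} and the independence of $e_1$ and $\x^E$.

We finally show that $\xi$ is small. Let $\RR_a$ be the set of boxes of type $T$ that do not separate $e_a$, but separate $e_b$ for every $b\ne a$. The edges $e_b$ with $b\ne a$ are independent of $e_a$ and $\x^{E\cup\{e_a\}}$, so~\eqref{eq:separate} gives
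\[
\Pr[\x^{E\cup\{e_a\}}\in\RR_a]\ge\xi-O(M\eps).
\]
Now add the other edges $e_b$, one at a time. Each is separated by all boxes in $\RR_a$, and interferes with an edge already present with probability $O(M\eps)$. By~\eqref{eq:blind},
\[
\Pr[\x^{E\cup\{e_1,\ldots,e_M\}}\in\RR_a]\ge\xi-O(M^2\eps).
\]
The sets $\RR_1,\ldots,\RR_M$ have no box in common, so these $M$ events are mutually exclusive. Hence, $\xi\le1/M+O(M^2\eps)=O(\eps^{1/3})$, and the defect is $O(\eps^{1/3})$. This contradiction shows that the circuit size is $2^{\Omega(N)}=2^{\Omega(n^{1/4})}$.
\end{proof}

\section{The Impact on Compiling Graphical Models}\label{sec:impact}

We now have what we need for our three results. Let $F_n$ be the lifted factor of the template in Theorem~\ref{theo:template}, with $d$ chosen as in Theorem~\ref{theo:lifting}. It is defined for infinitely many $n$.

\begin{theorem}[Separation for Markov Networks]\label{theo:cnf}
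The factor $F_n$ is a $6$-CNF with $n$ variables and $O(n^3)$ clauses, for which:
\begin{itemize}
\item[(1)] a decomposable and smooth circuit of size $O(n)$, with parameters in $\{0,1/2,1\}$, computes the marginals of $F_n$;
\item[(2)] every deterministic, decomposable and smooth circuit with the same support as $F_n$ has size $2^{\Omega(n^{1/4})}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (2) follows from Theorems~\ref{theo:template} and~\ref{theo:lifting}. For part (1), use~\eqref{eq:upper} with $4\psi_D$ in place of $\psi_D$. This gives a circuit of size $O(n)$ for $4F_n$ whose parameters are bounded non-negative integers. Write the positive ones as sums of $1$s, and multiply the root twice by $1/2$.
\end{proof}

A d-DNNF can be smoothed with polynomial overhead \citep{Darwiche01} and then read as a deterministic AC. Hence, $F_n$ also requires d-DNNFs of size $2^{\Omega(n^{1/4})}$. A model counter that compiles $F_n$ into d-DNNF must take exponential time, although a circuit of linear size counts the models under any evidence.

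We turn next to Bayesian networks. Any CNF can be represented by a Bayesian network under evidence, but a circuit for the network must also account for the instantiations that violate this evidence. We achieve this by testing the clauses in a suitable order, with the guards last.

\begin{theorem}[Separation for Bayesian Networks]\label{theo:bn}
For infinitely many $n$, there is a Bayesian network with $O(n^3)$ binary variables, at most seven parents per variable, and parameters in $\{0,1/2,1\}$, for which:
\begin{itemize}
\item[(1)] a decomposable and smooth circuit of size $O(n^4)$ computes the marginals of its joint distribution;
\item[(2)] every deterministic, decomposable and smooth circuit with the same support as this distribution has size $2^{\Omega(n^{1/4})}$.
\end{itemize}
\end{theorem}

\begin{proof}
Order the triggers of each feature, and list the clauses $\alpha_1,\ldots,\alpha_m$ of $F_n$ as follows. The clauses of the minimal non-faces come first, one non-face at a time, each group in lexicographic order of the chosen triggers. The guards come last. The network has the $n$ variables of $F_n$ as uniformly distributed roots. It also has variables $Z_1,\ldots,Z_m$, determined by $Z_1=\alpha_1$ and $Z_j=Z_{j-1}\wedge\alpha_j$. Its distribution is
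\[
\Pr(\x,\z)=2^{-n}\sum_{j=1}^{m+1}\,[\z=1^{j-1}0^{m-j+1}]\cdot f_j(\x),
\]
where $f_{m+1}=F_n$, and $f_j(\x)=[\alpha_j\text{ is the first clause falsified by }\x]$ for $j\le m$.

We claim that each $f_j$ has a decomposable and smooth circuit of size $O(n)$. For $j=m+1$, this is Theorem~\ref{theo:cnf}. Suppose $\alpha_j$ comes from a minimal non-face $\tau$. Then $f_j(\x)=1$ iff $\sigma(\x)$ contains no earlier minimal non-face and, for each $i\in\tau$, the trigger chosen by $\alpha_j$ is the first true trigger of $i$. Divide the triggers by feature, and divide those of each $i\in\tau$ further into the chosen trigger, the earlier ones and the later ones. Since the set of all triggers is thin, Lemma~\ref{lem:scan} applies. If $\alpha_j$ is a guard, then
\[
f_j(\x)=\sum_{D\in\DD}[\alpha_j\text{ is the first guard falsified by }\x]\cdot\psi_D\bigl(\sigma(\x)\setminus D\bigr).
\]
Dividing the guards in the same way, Lemmas~\ref{lem:thin} and~\ref{lem:scan} apply to each term. This proves the claim. The products of indicators for the $m+1$ patterns $\z$ need $O(m)$ edges in total, by sharing prefixes and suffixes. The whole circuit has size $O(mn)=O(n^4)$, which proves (1).

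For (2), take an unambiguous circuit with the given support, and replace the indicators of the $Z_j$ by their values under $\z=1^m$. The resulting circuit is unambiguous, and its support is the set of models of $F_n$. Theorem~\ref{theo:lifting} applies.
\end{proof}

Theorem~\ref{theo:bn} applies to every compilation method that produces deterministic circuits, including those based on jointrees \citep{Darwiche03} and on d-DNNFs \citep{ChaviraD08}, however well the method exploits local structure. Since the bound depends only on the support, it also applies to deterministic circuits that approximate every probability within some finite multiplicative factor.

Our last result concerns the parameters of a circuit. Viewed as a Markov network, $F_n$ has only the parameters $0$ and $1$. These parameters always suffice to build some circuit \citep[Theorem~5]{ChoiD17}. They do not suffice to build a small one, even when a small one exists.

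\begin{theorem}[Parametric Separation]\label{theo:param}
The factor $4F_n$ is computed by a decomposable and smooth circuit of size $O(n)$ with parameters in $\{0,1\}$. Every decomposable and smooth circuit that computes $F_n$ and has no parameter strictly between $0$ and $1$ has size $2^{\Omega(n^{1/4})}$.
\end{theorem}

\begin{proof}
The first circuit was built in the proof of Theorem~\ref{theo:cnf}. For the lower bound, we use the observation behind parametric incompleteness \citep[Theorem~6]{ChoiD17}. Every non-zero coefficient is at least $1$, and the coefficients of the $\x$-subcircuits add up to $F_n(\x)\le1$. The circuit is therefore unambiguous, and Theorem~\ref{theo:lifting} applies.
\end{proof}

Hence, a compiler that relaxes determinism but keeps the model parameters still needs exponential size on these networks, while one additional parameter reduces the size to linear. The circuits in~\eqref{eq:upper} also suggest a form that compilation without determinism could take. One may compile several overlapping parts of a model deterministically, each under its own variable order, as long as every instantiation is covered the same number of times.

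These results have limits. The template is obtained by compactness, so the constants are large, and we do not give a procedure for finding such overlapping parts in a general model. We do not know whether the exponent $n^{1/4}$ can be improved to $n$. Our networks also rely on zero parameters, and it remains open whether relaxing determinism can help exponentially on strictly positive networks.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:boxes}]
Expand the $*$-nodes so that each has at most two children. The circuit remains unambiguous and has at most $2s+1$ nodes. Each $\x$ in the support has a unique $\x$-subcircuit with a non-zero coefficient. Leaving its parameters aside, this subcircuit is a tree with one leaf per variable and at most two children per node.

Process this tree bottom-up. The \emph{load} of a node is the number of control variables at or under it that are not at or under a selected proper descendant. \emph{Select} the node if its load is at least $b/2$. Every load is then at most $b$, and at most $2m/b$ nodes are selected. Cutting the tree above each selected node divides it into at most $t$ fragments. These divide the variables into pieces with at most $b$ control variables each.

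Group the instantiations in the support by their sets of selected nodes. The groups are disjoint, and there are at most $(2s+2)^t$ of them. By smoothness, the variables under a node in a complete subcircuit are all the variables that it mentions in the circuit. Distinct selected nodes mention distinct sets of variables, and inclusion among these sets is the ancestor relation in the tree. Hence, the members of a group have the same pieces, and their fragments are attached to each other at the same nodes.

Take two members of a group, and replace one fragment of the first by the corresponding fragment of the second, along with its parameters. The result is a complete subcircuit with a non-zero coefficient. By unambiguity, it is the one associated with its instantiation. Loads are computed within fragments, so the same nodes are selected, and this instantiation belongs to the same group. Each group is therefore a box.
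\end{proof}

The proof of Lemma~\ref{lem:imitate} uses the minimax theorem in the manner of the dense model theorem \citep{ReingoldTTV08}, together with two results from communication complexity. Let $\mu_1$ be the uniform distribution on pairs of sets of size $(\ell+1)/4$ that share exactly one element.
\begin{itemize}
\item \citet{Razborov92}: There are constants $\alpha,\beta>0$ such that, for all large $\ell\equiv3\pmod4$, every rectangle $Q$ satisfies $\mu_1(Q)\ge\alpha\,\mu_0(Q)-2^{-\beta\ell}$.
\item \citet{Yannakakis91}: If $W$ is a disjoint union of at most $S$ rectangles, then membership in $W$ has deterministic communication complexity $O(\log^2S)$. Hence, both $W$ and its complement are disjoint unions of at most $S'=2^{O(\log^2S)}$ rectangles.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:imitate}]
Let $\mathcal W$ consist of all disjoint unions of at most $S$ rectangles, and their complements. It suffices to find a distribution $\nu$ on intersecting pairs with $\nu(W)\ge\mu_0(W\mid U)-\eps$ for all $W\in\mathcal W$. Suppose there is none. By the minimax theorem, some convex combination $h$ of indicator functions of sets in $\mathcal W$ satisfies $h<a-\eps$ on all intersecting pairs, where $a=\mathbb E_{\mu_0}[h\mid U]$. In particular, $\eps<a\le1$, and $h\le(1-\eps)a$ on intersecting pairs.

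The function $h$ is a non-negative combination of indicators of rectangles, with total weight at most $S'$. Rectangles are closed under intersection, so for each positive integer $L$, the power $h^L$ is such a combination with total weight at most $(S')^L$. Applying Razborov's inequality to each rectangle, and then Jensen's inequality on $U$, gives
\[
(1-\eps)^La^L\ \ge\ \mathbb E_{\mu_1}[h^L]\ \ge\ \alpha\,\mathbb E_{\mu_0}[h^L]-(S')^L2^{-\beta\ell}\ \ge\ \frac{\alpha\eps}{S}\,a^L-(S')^L2^{-\beta\ell}.
\]
Dividing by $a^L$ and using $a>\eps$, we obtain
\[
\frac{\alpha\eps}{S}\le(1-\eps)^L+(S'/\eps)^L\,2^{-\beta\ell}.
\]
Some $L=O_\eps(\log S)$ makes the first term on the right at most $\alpha\eps/(3S)$. For this $L$, we have $L\log(S'/\eps)=O_\eps(\log^3S)$. The second term is then also at most $\alpha\eps/(3S)$ when $\ell\ge c\log^3S$ and $c$ is large enough. This is a contradiction.
\end{proof}

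\end{document}
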